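# The Cost of a Coin Flip: First-Price Auctions with Independent Values Are PPAD-Complete under Uniform Tie-Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

The known hardness results for computing equilibria of first-price auctions depart from the standard model: they use subjective beliefs, correlated values, or a specially designed tie-breaking rule. This paper settles the standard case, with independent private values, a finite set of bids and uniform tie-breaking. We prove that it is PPAD-complete, already at inverse-polynomial accuracy.

The proof comes from a comparison between *log-win-rate* and *win-rate* games that Yang et al. (2024) used to study iterative best-of-$N$ sampling. A first-price auction is a log-win-rate game. After a logarithmic change of quantiles, it becomes a constant-sum win-rate game except at ties, and the discrepancy at uniformly broken ties can encode any two-action polymatrix game. The same comparison gives a polynomial-time algorithm when ties follow a fixed priority order, and a fully polynomial approximation scheme when bids are continuous.

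## 1 Introduction

In a first-price auction, the highest bidder receives the item and pays her bid. The standard model gives the bidders independent private values with commonly known distributions, and resolves ties uniformly at random. When the distributions differ, equilibria rarely have closed forms and must be computed.

Filos-Ratsikas et al. (2023) proved that this task is PPAD-complete when bidders hold subjective, mutually inconsistent beliefs. They left the case of a common prior open. Chen and Peng (2023) obtained hardness for independent values, using a tie-breaking rule designed for the reduction. For uniform tie-breaking they gave an algorithm that is polynomial for each fixed accuracy. As far as we know, the complexity of the standard model has remained open.

The obstacle is that a uniform rule has nowhere to store an instance. Bidders affect each other only through the competing bids, and the rule treats all bidders alike. We therefore ask:

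> *Is equilibrium computation hard in the standard first-price auction, and if so, which feature of the auction makes it hard?*

Our approach comes from language-model alignment. Yang et al. (2024) identify the limit of iterative best-of-$N$ sampling with an equilibrium of a game whose payoff is the logarithm of a win rate. They then pass to a nearby game whose payoff is the win rate itself. That game is constant-sum, so it is easy to solve.

A bidder also maximizes a log win rate, plus the logarithm of her profit. We make the same passage for auctions and determine what it leaves out.

### 1.1 Contributions

- **Uniform tie-breaking is hard.** With independent values and finitely many bids, finding an $\varepsilon$-equilibrium is PPAD-complete for inverse-polynomial $\varepsilon$ (Theorem 3). Thus the scheme of Chen and Peng cannot be made fully polynomial unless PPAD is solvable in polynomial time.
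- **Priority tie-breaking is easy.** When ties follow a fixed order of the bidders, the auction reduces to a game with pairwise constant-sum interactions (Theorem 1). An $\varepsilon$-equilibrium can then be found in time polynomial in the input size and $\log(1/\varepsilon)$ (Theorem 2).
- **Continuous bids are easy to approximate.** With bid space $[0,1]$, there is a fully polynomial approximation scheme for any number of asymmetric bidders and any tie-breaking rule (Corollary 1).

### 1.2 Related work

**Complexity of first-price auctions.** Filos-Ratsikas et al. (2024, 2025) prove further hardness results for discrete subjective priors and for correlated priors. The closest work is Chen and Peng (2023). We share their idea of making bidders rarely active and extracting hardness from second-order terms. They store the instance in a rule for three-way ties, whereas we store it in the priors and the bid set.

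**Structure and algorithms.** Logarithms of bid distributions appear in the classical differential equations for equilibrium (Lebrun, 1999). The description of monotone strategies by thresholds follows Athey (2001). Wang et al. (2020) give a numerical method for discrete values and continuous bids. Zero-sum polymatrix games are solvable by linear programming (Daskalakis and Papadimitriou, 2009; Cai and Daskalakis, 2011). Our use of the ellipsoid method follows Papadimitriou and Roughgarden (2008).

**Win-rate games.** Munos et al. (2024) and Swamy et al. (2024) study the linear game in alignment. From Yang et al. (2024) we take its comparison with the logarithmic game, and the use of the constant-sum identity to control approximate solutions. Our reduction also restricts a small perturbation to the kernel of a dominant operator, which resembles the perturbation gadgets of Kempe et al. (2006).

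**Notation.** We write $[n]=\{1,\dots,n\}$. The symbols $e_i$, $\mathbf 1$ and $J$ denote a coordinate vector, the all-ones vector and the all-ones matrix. Constants in $O(\cdot)$ are absolute. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Auctions: priority versus uniform ties

There are $n$ bidders with independent values in $[0,1]$ and distribution functions $G_i$. We assume that $G_i(v)$ and $G_i(v^-)$ are rational and computable in polynomial time at rational $v$. This covers finite supports and piecewise-polynomial densities.

Bids come from an explicit list $0=b_0<b_1<\cdots$ in $[0,1]$. Let $F_{i,k}$ be the probability that bidder $i$ bids at most $b_k$, with $F_{i,-1}=0$. If $W_i(b)$ is her probability of winning with bid $b$, her utility is
$$u_i(v,b)=(v-b)W_i(b).$$

Under *priority tie-breaking*, the tied bidder with the smallest index wins. *Uniform tie-breaking* can be implemented by giving each bidder an independent uniform ticket $t\in[0,1]$. Hence, under that rule,
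$$W_i(b_k)=\int_0^1\prod_{j\ne i}\big((1-t)F_{j,k-1}+tF_{j,k}\big)\,dt. \tag{1}$$

The *regret* of bid $b$ at value $v$ is $\sup_{b'}u_i(v,b')-u_i(v,b)$. A possibly mixed profile is:

- an *ex ante $\varepsilon$-equilibrium* if every bidder's expected regret is at most $\varepsilon$;
- a *well-supported $\varepsilon$-equilibrium* if every bid used at any value has regret at most $\varepsilon$.

The usual interim notion lies between these two. We prove hardness for the weaker notion and give algorithms for the stronger one.

A *type* is a pair $(v,q)$ with $G_i(v^-)\le q\le G_i(v)$. A bidder with value $v$ draws $q$ uniformly from this interval. Then $q$ is uniform on $[0,1]$, and almost surely $v=v_i(q):=\inf\{w:G_i(w)\ge q\}$. Types are totally ordered. A *monotone strategy* is a nondecreasing map from types to bids, and it is pure when $G_i$ is continuous. To *overbid* is to bid above one's value.

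### 2.2 Win-rate games

Let $P(b,b')$ equal $1$, $1/2$ or $0$ according as $b>b'$, $b=b'$ or $b<b'$. Then $P+P^\top=J$. Consequently, if $\rho_1,\dots,\rho_n$ are signed measures on bids, each of total mass zero, then
$$\sum_{i\ne j}\rho_i^\top P\rho_j=0. \tag{2}$$

## 3 A Win-Rate View of First-Price Auctions

The results up to Theorem 2 concern priority tie-breaking. We allow each bidder her own bid set $0=b_{i,0}<\dots<b_{i,m_i}$.

### 3.1 From log win rates to win rates

Fix a positive integer $T$ such that $\tau=e^{-T}$ is smaller than every positive bid. Describe a monotone profile by $x_{i,k}=\log F_{i,k}$, restricted to the polytope
$$\mathcal K=\{x:\ -T\le x_{i,0}\le\dots\le x_{i,m_i}=0\ \text{ for all } i\}.$$
By convention, $x_{i,-1}=-T$. A type with log-quantile $\ell\in(x_{i,k-1},x_{i,k}]$ bids $\beta_i(\ell)=b_{i,k}$, and types with $\ell\le -T$ bid zero.

Put $\mu_{i,k}=x_{i,k}-x_{i,k-1}$. Thus $\mu_i$ is the bid distribution when quantiles are weighted by $dq/q$, and its total mass is $T$. Let $P_{ij}$ be the $0/1$ matrix recording whether a bid of $i$ beats a bid of $j$, so that $P_{ij}+P_{ji}^\top=J$. Define
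$$X_i(b)=\sum_{j\ne i}\big((P_{ij}\mu_j)(b)-T\big).$$

If $b$ beats some bid of every opponent, each summand telescopes and $\log W_i(b)=X_i(b)$. Otherwise $W_i(b)=0$ and $e^{X_i(b)}\le\tau$. In both cases,
$$|W_i(b)-e^{X_i(b)}|\le\tau. \tag{3}$$
So a log win rate under the original quantiles is a sum of linear win rates under the reweighted ones.

To handle small and negative profits, let
$$\varphi(w)=\begin{cases}\log w,&w\ge\tau,\\ \log\tau-\frac{nT+1}{\tau}(\tau-w),&w<\tau,\end{cases}
\qquad f(v,b)=\varphi(\max\{v,\tau\}-b).$$
The *win-rate game of the auction* has payoffs
$$\Phi_i(x)=\int_{-T}^0 f\big(v_i(e^\ell),\beta_i(\ell)\big)\,d\ell+\sum_{j\ne i}\mu_i^\top P_{ij}\mu_j .$$
Write $\mathrm{Gap}(x)=\max_{y\in\mathcal K}\sum_i[\Phi_i(y_i,x_{-i})-\Phi_i(x)]$.

**Theorem 1 (the auction as a win-rate game).**

1. Each $\Phi_i$ is concave in $x_i$ and affine in $x_{-i}$. The sum $\sum_i\Phi_i$ is concave in $x$.
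2. Suppose $\mathrm{Gap}(x)\le\eta^2$, where $0<\eta<1$. Outside sets of types whose probabilities sum to at most $\eta+n\tau$, no type overbids and every type has auction regret at most $\eta+4\tau$.

### 3.2 Efficient algorithms

**Theorem 2 (priority tie-breaking).** Under priority tie-breaking, a monotone, well-supported $\varepsilon$-equilibrium without overbidding can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.

With continuous bids, the bidders can be assigned disjoint grids, so ties play no role.

**Corollary 1 (continuous bids).** For bid space $[0,1]$ and any tie-breaking rule, such an equilibrium can be computed in time polynomial in the input size and $1/\varepsilon$.

## 4 Uniform Tie-Breaking

### 4.1 The effect of a tie

With two bidders and $k\ge1$, equation (1) gives
$$\log W_1(b_k)=\frac{x_{2,k-1}+x_{2,k}}2+\log\cosh\frac{x_{2,k}-x_{2,k-1}}2 .$$
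The first term is a win rate under the reweighted quantiles, up to a constant. The second breaks the constant-sum structure. The next lemma gives its local effect for $n$ bidders.

**Lemma 1 (linearization at a tie).** Fix $k\ge1$ and a profile with $\bar F_{j,k-1}=(1-\delta_j)\bar F_{j,k}>0$ and $\sum_j\delta_j\le1/2$. For $k'\in\{k-1,k\}$, let $F_{j,k'}=\bar F_{j,k'}(1+\xi_{j,k'})$, where $|\xi_{j,k'}|\le\varrho\le1/(4n)$. Then
$$\log\frac{W_i(b_k)}{\bar W_i(b_k)}=\sum_{j\ne i}\left[\frac{\xi_{j,k-1}+\xi_{j,k}}2+\Theta_{ij}(\xi_{j,k}-\xi_{j,k-1})\right]+O(n^2\varrho^2),$$
where $\Theta_{ij}$ does not depend on $\xi$ and
$$\Theta_{ij}=\frac1{12}\sum_{l\ne i}\delta_l+\frac{\delta_j}6+O\Big(\big(\textstyle\sum_l\delta_l\big)^2\Big).$$

We set $\Theta_{ii}=0$. The reduction uses the fact that $\Theta$ is not symmetric when the $\delta_j$ differ.

### 4.2 Linear computation in a win-rate game

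Consider arrays $\xi=(\xi_{i,k})$ indexed by $[n]\times[L]$. Call $\xi_k\in\mathbb R^n$ the $k$th *layer*, and set $\xi_0=\xi_{L+1}=0$. If $\Theta$ is ignored, the change in the incentive to move from $b_k$ to $b_{k+1}$ is
$$(S\xi)_k=\tfrac12M(\xi_{k+1}-\xi_{k-1}),\qquad M=J-I .$$
The operator $S$ is skew-symmetric.

The priors will let us choose which coordinates can move and which are held at zero. This choice alone is enough to compute linear forms. Take $n=d+4$ and $m=n-1$, and name the bidders $1,\dots,d,g,h,o,o'$.

**Lemma 2 (programming the kernel).** Let $U$ be a $d\times d$ matrix whose entries are integer multiples of $m$. In time polynomial in $d$ and $\max|U_{rp}|$, one can construct:

- an integer $L$ and odd indices $3\le k_1<\dots<k_d\le L$;
- a set $\mathcal F\subseteq[n]\times[L]$ of *free coordinates*, containing the *inputs* $(r,1)$ for $r\in[d]$;
- a linear map $\Gamma$ from $\mathbb R^d$ to arrays supported on $\mathcal F$.

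They have the following properties.

1. The array $\Gamma z$ equals $z$ on the inputs and vanishes on even layers. The array $S\Gamma z$ vanishes on $\mathcal F$.
2. Layer $k_r$ of $\Gamma z$ is $(z_1,\dots,z_d,\ mz_r,\ (Uz)_r,\ 0,\ 0)$.
3. Let $\mathcal I$ be the set of free coordinates other than the inputs. The principal submatrix $S_{\mathcal I}$ is invertible. The entries of $S_{\mathcal I}^{-1}$ and $\Gamma$ are polynomially bounded in $d$ and $\max|U_{rp}|$.

### 4.3 Hardness

**Theorem 3 (uniform tie-breaking).** There is a constant $C$ such that finding an ex ante $n^{-C}$-equilibrium of an $n$-bidder first-price auction with independent values, a finite bid set and uniform tie-breaking is PPAD-hard. This holds both for finitely supported priors and for priors with piecewise-constant densities, whether or not overbidding is allowed.

Finding an approximate interim equilibrium is in PPAD for both classes of priors (Filos-Ratsikas et al., 2023, 2024). The problem is therefore PPAD-complete.

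The proof uses the constant-sum structure twice. First, identity (2) forces every approximate equilibrium to be close to a prescribed profile. Second, skew-symmetry forces the remaining displacement to be close to some $\Gamma z$. On these displacements the win-rate incentives cancel, so the tie terms of Lemma 1 determine $z$. A suitable choice of $U$ makes those terms reproduce any given two-action polymatrix game.

**Remark 1.** The number of bids in the reduction grows with $n$, and we have not optimized $C$. The theorem does not address a fixed number of bids.

## 5 Conclusion

Equilibrium computation in the standard first-price auction with finitely many bids is PPAD-complete, and the hardness comes from random tie-breaking. With priority ties, the log-win-rate game becomes a win-rate game and can be solved efficiently. With uniform ties, the difference between the two games can encode any two-action polymatrix game. One remaining question is whether continuous bids admit an algorithm polynomial in $\log(1/\varepsilon)$.

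## A Proofs

### A.1 Proof of Theorem 1

**Step 1: concavity.** Since $\varphi$ is concave, $f(v,b)-f(v,b')$ is nonincreasing in $v$ whenever $b<b'$. Up to a constant, the integral in $\Phi_i$ equals
$$\sum_{k<m_i}\int_{-T}^{x_{i,k}}\big[f(v_i(e^\ell),b_{i,k})-f(v_i(e^\ell),b_{i,k+1})\big]\,d\ell. \tag{4}$$
Each integrand is nonincreasing, so (4) is concave. The other terms of $\Phi_i$ are bilinear in the $\mu$'s, and
$$\mu_i^\top P_{ij}\mu_j+\mu_j^\top P_{ji}\mu_i=T^2.$$
This proves part 1.

**Step 2: pass to individual types.** Let $r_i(\ell)$ be the amount by which $\beta_i(\ell)$ falls short of maximizing $f(v_i(e^\ell),b)+X_i(b)$. By the monotonicity in Step 1, the smallest maximizer is nondecreasing in $\ell$. It therefore defines a strategy in $\mathcal K$, and
$$\mathrm{Gap}(x)=\sum_i\int_{-T}^0r_i(\ell)\,d\ell.$$
Since $dq=e^\ell d\ell\le d\ell$, the types with $r_i>\eta$ or $\ell\le-T$ have total probability at most $\eta+n\tau$.

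**Step 3: return to the auction.** An overbid $b$ satisfies $f(v,b)\le\log\tau-nT-1$. In contrast, $f(v,0)\ge\log\tau$, and $X_i$ takes values in $[-nT,0]$. So an overbid has $r_i\ge1>\eta$.

For every bid, $e^{f(v,b)}\le1$ and $|e^{f(v,b)}-(v-b)_+|\le\tau$. By (3), the quantity $e^{f+X_i}\in[0,1]$ is within $2\tau$ of $(v-b)_+W_i(b)$. Since $e^{-r}\ge1-r$, a type with $r_i\le\eta$ has auction regret at most $\eta+4\tau$. ∎

### A.2 Proof of Theorem 2

Take $\eta=\varepsilon/13$, and take the least admissible $T$ with $n\tau\le\eta$. We use the following result of Grötschel et al. (1988, Theorem 6.4.1). Given a strong separation oracle, emptiness of a rational polyhedron can be decided in time polynomial in its dimension and a bound on the bit length of each defining inequality.

**Step 1: solve the win-rate game.** Let $D(x)$ collect the supergradients of the $\Phi_i$ in their own variables, using the integrands in (4). Its entries are $O(nTe^T)$. If the coordinates of $e^x$ are rational, we can compute $D(x)$ to $p$ bits in time polynomial in $p$ and the input, finding quantiles by bisection.

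For each $\hat x\in\mathcal K$ on the grid of spacing $2^{-p}$, choose $x\in\mathcal K$ within $2^{-p}$ of it such that $e^x$ is rational with polynomial bit length. A fixed nondecreasing rounding of the coordinates does this. Let $\hat D(\hat x)$ approximate $D(x)$ to $p$ bits. Consider the polyhedron
$$\{y\in\mathcal K:\ \langle\hat D(\hat x),y-\hat x\rangle\ge\eta^2/2\ \text{ for every grid point }\hat x\}.$$

For a sufficiently large polynomial $p$, every $y\in\mathcal K$ violates the inequality obtained by rounding $y$ down to the grid. So the polyhedron is empty, and we have a separation oracle.

Run the emptiness algorithm. The polynomially many inequalities it receives are already infeasible over $\mathcal K$, because the same run is valid for the polyhedron they define. Linear programming duality now supplies convex weights $\lambda_t$ with
$$\sum_t\lambda_t\langle\hat D(\hat x^t),y-\hat x^t\rangle\le\eta^2/2\qquad\text{for all }y\in\mathcal K.$$
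For large enough $p$, removing the hats increases the bound to at most $\eta^2$. Concavity in each player's own variable then gives
$$\sum_t\lambda_t\sum_i\big[\Phi_i(y_i,x^t_{-i})-\Phi_i(x^t)\big]\le\eta^2.$$
By part 1 of Theorem 1, the average $\bar x=\sum_t\lambda_tx^t$ satisfies $\mathrm{Gap}(\bar x)\le\eta^2$.

**Step 2: repair the exceptional types.** Round the thresholds $e^{\bar x}$ monotonically to rationals, changing bids on types of total probability at most $\eta$. Call a type *good* if, in this profile, it does not overbid and has regret at most $7\eta$. By Theorem 1, the other types have total probability at most $3\eta$.

For each type, define three bids:

- $b^-$ is the largest bid of a good type weakly below it, or zero if there is none;
- $b^+$ is the smallest bid of a good type weakly above it, or the largest available bid if there is none;
- $b^*$ is its smallest best response to the rounded profile.

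Assign the type the median of these bids. Each is nondecreasing in the type, so the new strategy is monotone. Good types keep their bids. No type overbids, since $b^-$ and $b^*$ are at most its value.

If $b^*<b^-$, then $u_i(v,b^-)-u_i(v,b^*)$ is nondecreasing in $v$. It is at least $-7\eta$ at the lower good type that bids $b^-$, and hence at the present type. The case $b^*>b^+$ is symmetric. Thus all new bids have regret at most $7\eta$ against the rounded profile. The repair changes winning probabilities by at most $3\eta$, so the final regret is at most $13\eta$.

The repair is efficient. For each bid, the values that pass the test for being good form an interval with rational endpoints. So do the quantiles assigned that bid. Two evaluations of $G_i$ decide whether some type lies in both intervals, and comparisons with their endpoints then determine $b^-$ and $b^+$. ∎

### A.3 Proof of Corollary 1

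Let $N=\lceil2/\varepsilon\rceil$. Give bidder $i$ the bids
$$\{0\}\cup\{(k+i/n)/N:\ 0\le k<N\}.$$
Add a dummy bidder who has value zero, can bid only zero, and has top priority. Apply Theorem 2 with accuracy $\varepsilon/2$, and then remove the dummy.

Positive bids never tie, so their utilities are unchanged under any tie-breaking rule. The utility of bidding zero cannot decrease.

Consider a deviation to any $b\le v$. Either it earns at most $1/N$, or the bidder has a grid bid $b'\in(b,b+1/N]$. In the second case $b'$ wins at least as often as $b$, so $u_i(v,b)\le u_i(v,b')+1/N$. Deviations above $v$ earn at most zero. Every regret is therefore at most $\varepsilon$. ∎

### A.4 Proof of Lemma 1

At the reference profile, the $j$th factor in (1) is $\bar F_{j,k}(1-(1-t)\delta_j)$. The perturbation multiplies it by one plus a convex combination of $\xi_{j,k-1}$ and $\xi_{j,k}$. Expanding the product, integrating and taking logarithms gives
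$$\log\frac{W_i(b_k)}{\bar W_i(b_k)}=\sum_{j\ne i}\big[\theta_{ij}\xi_{j,k}+(1-\theta_{ij})\xi_{j,k-1}\big]+O(n^2\varrho^2),$$
where
$$\theta_{ij}=\frac{\int_0^1t\prod_{l\ne i,j}(1-(1-t)\delta_l)\,dt}{\int_0^1\prod_{l\ne i}(1-(1-t)\delta_l)\,dt}.$$

Up to errors $O((\sum_l\delta_l)^2)$, the numerator is $\frac12-\frac16\sum_{l\ne i,j}\delta_l$ and the denominator is $1-\frac12\sum_{l\ne i}\delta_l$. To the same accuracy,
$$\theta_{ij}=\frac12+\frac14\sum_{l\ne i}\delta_l-\frac16\sum_{l\ne i,j}\delta_l.$$
Set $\Theta_{ij}=\theta_{ij}-1/2$. ∎

### A.5 Proof of Lemma 2

**Step 1: elementary projections.** Let $\omega_a=\mathbf 1-me_a$, so that $M\omega_a=me_a$. Since $M$ is invertible, $Mw$ is supported on a set $D$ exactly when $w\in\mathrm{span}\{\omega_a:a\in D\}$.

A *move* $(D,Z)$ is the projection along this span onto $\{y:y_p=0\text{ for all }p\in Z\}$. We use two kinds of move.

- The move $(a,p)$ has $D=\{a\}$ and $Z=\{p\}$. It is well defined because every coordinate of $\omega_a$ is nonzero.
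- The *reset* has $D=Z=\{o,o'\}$. It is well defined because $\begin{pmatrix}2-n&1\\1&2-n\end{pmatrix}$ is invertible.

Each move has norm $n^{O(1)}$. The reset projects onto $\mathcal N=\{y:y_o=y_{o'}=0\}$.

**Step 2: addition and subtraction.** Fix $p\in[d]$ and $a\in\{g,h\}$. If $y_o=0$ and $i\ne o$, the move $(a,p)$ followed by $(i,o)$ acts as
$$y\longmapsto y-y_p\omega_a+y_p\omega_i=y+my_p(e_a-e_i). \tag{5}$$

Start from $y\in\mathcal N$, write $t=y_p$, and perform the following block.

1. Apply (5) for every $i\notin\{o,a\}$, taking $i=p$ last. The state becomes $y-mt(\omega_a-e_o)$.
2. Apply $(a,o')$. This adds $mt\,\omega_a$, giving $y+mt\,e_o$.
3. Apply $(a,p)$ and then $(o,o')$. As in (5), this adds $mt(e_a-e_o)$, giving $y+mt\,e_a$.
4. Apply the reset.

On $\mathcal N$, the block adds $my_p$ to coordinate $a$ and changes nothing else.

Each move before the reset can be undone by projecting along the same vector onto the preceding hyperplane, the first such hyperplane being $\{y_o=0\}$. Undoing these moves in reverse order, and then resetting, gives a block that subtracts $my_p$ from coordinate $a$.

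Begin with $y^0=(z,0,0,0,0)$. Polynomially many blocks take this state successively through the $d$ states required in part 2. Write the resulting moves as $\Pi_l=(D_l,Z_l)$ for $1\le l\le\Lambda$, and put $y^l=\Pi_ly^{l-1}$.

**Step 3: bound products of moves.** We claim that every product of consecutive moves has polynomially bounded norm on $\mathbb R^n$.

Within one block, such a product consists of $O(1)$ individual moves and at most one run of maps (5), or their inverses, with $i\ne p$, applied on $\{y_o=0\}$. These maps leave $y_p$ and $y_o$ unchanged, so their increments add. The product therefore has norm $n^{O(1)}$.

Every block ends in $\mathcal N$. On $\mathcal N$, whole blocks leave the first $d$ coordinates unchanged, so their increments also add. A general product consists of the end of one block, some whole blocks, and the beginning of another. This proves the claim.

**Step 4: choose the free coordinates.** Put $L=2\Lambda+1$. The free coordinates are:

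- the inputs in layer $1$;
- the coordinates outside $D_l$ in layer $2l$;
- the coordinates outside $Z_l$ in layer $2l+1$.

Let $\Gamma z$ equal $y^l$ in layer $2l+1$ and zero in even layers. Then $S\Gamma z$ vanishes on odd layers. In layer $2l$ it equals $\frac12M(y^l-y^{l-1})$, which is supported on $D_l$. This proves parts 1 and 2, and Step 3 bounds $\Gamma$.

Ordered by parity of the layer, $S_{\mathcal I}$ has the form $\begin{pmatrix}0&-B^\top\\B&0\end{pmatrix}$. The matrix $B$ is square because $|D_l|=|Z_l|$. To solve $Bw=\rho$, extend each layer $\rho^l$ by zero on $D_l$. By Step 1, the equations are equivalent to
$$w^0=0,\qquad w^l=\Pi_l\big(w^{l-1}+2M^{-1}\rho^l\big).$$
Hence $B$ is invertible. Since $M^{-1}=J/m-I$, Step 3 bounds its inverse. ∎

### A.6 Proof of Theorem 3

There is a constant $\eta_0>0$ for which the following problem is PPAD-hard: find an $\eta_0$-well-supported Nash equilibrium of a polymatrix game with two actions per player and total payoffs in $[0,1]$ (Rubinstein, 2018; Deligkas et al., 2022).

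Represent the mixed actions by $z\in[-1,1]^d$, and write the payoff differences as $Az+c$. The entries of $A$ and $c$ lie in $[-1,1]$. The task is to find $z$ such that, for every $r$,
$$(Az+c)_r>\eta_0\ \Rightarrow\ z_r=-1,\qquad (Az+c)_r<-\eta_0\ \Rightarrow\ z_r=1. \tag{6}$$

**Step 1: choose the parameters.** Set
$$n=d+4,\quad m=n-1,\quad \alpha=n+1,\quad \gamma=\frac1{40d},\quad \alpha'=\alpha+3\gamma,\quad K=\lceil C_1n^4/\eta_0\rceil,$$
where $C_1$ is a large absolute constant. Define the $d\times d$ matrices
$$Q=J+mI,\qquad H=-K\,\frac{\alpha'A-\alpha A^\top}{\alpha'^2-\alpha^2}.$$
Then $\alpha'H+\alpha H^\top=-KA$.

Obtain $U$ by rounding each entry of $Q^{-1}H$ to a nearest multiple of $m$. Its entries are polynomially bounded, and entrywise
$$\alpha'QU+\alpha(QU)^\top=-KA+O(n^3). \tag{7}$$

Apply Lemma 2 to $U$. Choose a polynomially bounded integer $R$ such that $\|\Gamma z\|_\infty\le R-1$ on $[-1,1]^d$. Let $R_{i,k}$ equal $1$ on the inputs, $R$ on $\mathcal I$, and $0$ elsewhere, including layers $0$ and $L+1$. Finally, set
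$$\kappa=\frac1{(L+1)n^3R^2},\qquad s=n^{-C_2},\qquad \sigma=s^3,\qquad \varepsilon=s^{10}.$$

Below, $O^*(\cdot)$ hides a polynomial in $n$ that does not depend on $s$. In particular, $K$, $L$, $R$ and $1/\kappa$ are $O^*(1)$. The integer constant $C_2$ is chosen last, sufficiently large.

**Step 2: construct the auction.** Call the indices $k_1,\dots,k_d$ *special*. For $1\le k\le L+1$, put
$$\delta_{i,k}=\begin{cases}s(1+\gamma),&k\text{ special and }i=h,\\ s,&k\text{ special and }i\ne h,\\ s\kappa,&k\text{ not special.}\end{cases}$$
Define reference bid distributions by $\bar F_{i,L+1}=1$ and $\bar F_{i,k-1}=(1-\delta_{i,k})\bar F_{i,k}$. Then $\bar F_{i,0}=1-O^*(s)$.

*Bids.* For $k\in[L]$, let
$$\Delta_{i,k}=\tfrac12\sum_{j\ne i}(\delta_{j,k}+\delta_{j,k+1})\ \ge\ 4s\kappa.$$
Put $t_0=1/2$. Let $t_k-t_{k-1}$ equal $1/(20d)$ if $k$ or $k+1$ is special, and $1/(20L)$ otherwise. Then $t_L\le0.65$. The bids are
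$$b_0=0,\qquad b_1=s,\qquad b_{k+1}=b_k+t_k\Delta_{h,k}\quad(k\in[L]).$$
They are all $O^*(s)$.

*Thresholds.* Put $t_{i,k}=t_k\Delta_{h,k}/\Delta_{i,k}$ for $k\in[L]$, with $t_{i,0}=1/2$ and $t_{i,L+1}=3/4$. We have $t_{i,k}\in[t_k-\gamma,t_k]$, and $t_{i,k}=t_k$ unless $k$ or $k+1$ is special. Since $L\ge2d$,
$$t_{i,k}-t_{i,k-1}\ge\frac1{20L}\qquad(1\le k\le L+1). \tag{8}$$

*Utilities.* Consider any bid distributions $\pi_j$ with $F_{j,0}=\bar F_{j,0}$ for all $j$. Expanding (1) gives, for positive bids,
$$u_i(v,b)=v\Big(2-n+\sum_{j\ne i}(P\pi_j)(b)\Big)-b+O^*(s^2). \tag{9}$$
In particular, the utilities $\bar u_i$ against the reference distributions satisfy
$$\bar u_i(v,b_{k+1})-\bar u_i(v,b_k)=\Delta_{i,k}(v-t_{i,k})+O^*(s^2). \tag{10}$$

*Priors.* Let $\hat c_{r,1}=sKc_r/12$ on the inputs, and let $\hat c$ vanish elsewhere. Bidder $i$ has three kinds of value.

- Value zero has probability $\bar F_{i,0}$.
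- Each $(i,k)\in\mathcal F$ gives a *swing value* $v_{i,k}$, with probability $2\sigma R_{i,k}\bar F_{i,k}$. It is the solution of the linear equation
$$\bar u_i(v,b_{k+1})=(1+\sigma\hat c_{i,k})\,\bar u_i(v,b_k). \tag{11}$$
By (10), this solution exists and equals $t_{i,k}+O^*(s)$.
- Each $k\in[L+1]$ gives an *anchor value* $(t_{i,k-1}+t_{i,k})/2$, with probability
$$\bar F_{i,k}(1-\sigma R_{i,k})-\bar F_{i,k-1}(1+\sigma R_{i,k-1}).$$
This is positive, since it is at least $s\kappa/2-O^*(s^3)$.

The probabilities sum to one, and all positive values lie in $[1/2,3/4]$. All data are rational and computable in polynomial time.

The reference distributions arise from the following *reference profile*. Value zero bids zero, anchor $k$ bids $b_k$, and swing value $v_{i,k}$ divides its mass equally between $b_k$ and $b_{k+1}$.

Put $\nu=s\kappa/(20L)$. By (8) and (10), against this profile each anchor prefers its bid to every other positive bid by at least $\nu$. Each swing value prefers both of its bids to every other positive bid by at least $\nu$.

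**Step 3: every equilibrium is near the reference profile.** Take any ex ante $2\varepsilon$-equilibrium. Replace every bid of regret above $s^5$ by a best response. By Markov's inequality, this moves probability at most $2s^5$ per bidder. The resulting profile is well-supported with error $O^*(s^5)$, and we work with it from now on.

Consider the highest bid used at value zero by any bidder. It wins with probability at least $1/(2n)$, since with probability at least $1/2$ all her opponents have value zero. If this bid were positive, its regret would be at least $s/(2n)$. Hence value zero always bids zero.

A positive value $v$ earns at most $v/n$ by bidding zero, and earns $v-O^*(s)$ by bidding $b_1$. So it never bids zero. Thus $F_{i,0}=\bar F_{i,0}$, and (9) applies.

Let $\rho_i$ be the difference between the actual and reference joint laws of bidder $i$'s value and bid. It is supported on positive values and positive bids. It has total mass zero at each value, and total variation $O^*(s)$. Equations (9) and (2) give
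$$\sum_i\int\frac{u_i-\bar u_i}{v}\,d\rho_i=O^*(s^3). \tag{12}$$

Let $\chi$ be the total probability with which anchors use bids other than their reference bids. The equilibrium condition gives the first inequality below. The margin $\nu$, together with the total swing mass $O^*(s^3)$, gives the second:
$$\sum_i\int\frac{u_i}{v}\,d\rho_i\ge-O^*(s^5),\qquad -\sum_i\int\frac{\bar u_i}{v}\,d\rho_i\ge\nu\chi-O^*(s^3).$$
Comparing their sum with (12) yields $\chi=O^*(s^2)$.

All utilities are therefore within $O^*(s^2)$ of the reference utilities. Both this error and the regret bound are much smaller than $\nu$. It follows that every anchor uses exactly its reference bid, and every swing value uses only its two reference bids. Hence
$$F_{i,k}=\bar F_{i,k}(1+\sigma\xi_{i,k}),\qquad |\xi_{i,k}|\le R_{i,k}.$$
The reduction outputs $z=(\xi_{r,1})_{r\in[d]}\in[-1,1]^d$.

**Step 4: linearize the equilibrium conditions.** For $(i,k)\in\mathcal F$, define
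$$\Psi_{i,k}=\frac1\sigma\log\frac{u_i(v_{i,k},b_{k+1})}{u_i(v_{i,k},b_k)}.$$
Both utilities exceed $1/4$, and every bid used has regret $O^*(s^5)$. So there is a tolerance $\iota=O^*(s^2)$ such that
$$\Psi_{i,k}>\iota\ \Rightarrow\ \xi_{i,k}=-R_{i,k},\qquad \Psi_{i,k}<-\iota\ \Rightarrow\ \xi_{i,k}=R_{i,k}. \tag{13}$$

Let $\Theta^k$ be the matrix of Lemma 1 at bid $b_k$. Apply that lemma to the perturbation $\sigma\xi$, and use (11). On the free coordinates,
$$\Psi_k=\hat c_k+(S\xi)_k+\Theta^{k+1}(\xi_{k+1}-\xi_k)-\Theta^k(\xi_k-\xi_{k-1})+O^*(s^3). \tag{14}$$

**Step 5: the displacement is close to $\Gamma z$.** Put $w=\xi-\Gamma z$, which is supported on $\mathcal I$. Both $\hat c$ and the $\Theta^k$ are $O^*(s)$. Hence Lemma 2 and (14) give
$$\Psi=S_{\mathcal I}w+O^*(s)\qquad\text{on }\mathcal I.$$

Let $\xi'=\Gamma z-\operatorname{sign}(S_{\mathcal I}w)$ on $\mathcal I$. Its entries lie in $[-R,R]$, so (13) implies
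$$\langle\Psi,\xi'-\xi\rangle_{\mathcal I}\ge-O^*(s^2).$$
Skew-symmetry gives $\langle S_{\mathcal I}w,w\rangle=0$. The left side therefore equals $-\|S_{\mathcal I}w\|_1+O^*(s)$. So $\|S_{\mathcal I}w\|_1=O^*(s)$, and part 3 of Lemma 2 yields
$$\xi=\Gamma z+O^*(s). \tag{15}$$

In particular, $|\xi_{i,k}|<R$ on $\mathcal I$. By (13), $|\Psi_{i,k}|\le\iota$ there.

**Step 6: recover the polymatrix game.** Fix $r\in[d]$ and take the inner product of (14) with $\zeta=\Gamma e_r$.

By Step 5, the left side is $\Psi_{r,1}+O^*(s^2)$. The win-rate term vanishes, because $\langle\zeta,S\xi\rangle=-\langle S\zeta,\xi\rangle$, where $S\zeta$ vanishes on $\mathcal F$ and $\xi$ is supported on $\mathcal F$. Summation by parts leaves
$$\Psi_{r,1}=\frac{sKc_r}{12}-\sum_{k=1}^{L+1}(\zeta_k-\zeta_{k-1})^\top\Theta^k(\xi_k-\xi_{k-1})+O^*(s^2). \tag{16}$$
By (15), we may replace $\xi$ by $\Gamma z$ in (16) within the same error.

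At a nonspecial index, the entries of $\Theta^k$ are at most $ns\kappa+O^*(s^2)$ in absolute value. By the choice of $\kappa$, these indices together contribute at most $s+O^*(s^2)$ in absolute value.

At a special index, Lemma 1 gives $\Theta^k=\frac{s}{12}E+O^*(s^2)$. Here $E$ has zero diagonal and, for distinct $i,j\ne h$,
$$E_{ih}=\alpha',\qquad E_{hj}=\alpha,\qquad E_{ij}=\alpha+\gamma.$$

The layer preceding $k_p$ vanishes in both $\zeta$ and $\Gamma z$. In layer $k_p$ of $\Gamma z$, coordinate $h$ equals $(Uz)_p$. The other coordinates sum to $(Qz)_p$, and their absolute values sum to $O(n)$. The same holds for $\zeta$, with $e_r$ in place of $z$. Therefore
$$\begin{aligned}
\sum_{p=1}^d\zeta_{k_p}^\top E\,(\Gamma z)_{k_p}
&=\alpha'\langle Qe_r,Uz\rangle+\alpha\langle Ue_r,Qz\rangle+O(n^4)\\
&=-K(Az)_r+O(n^4),
\end{aligned}$$
where the last line uses (7). Substituting into (16),
$$\frac{12}{sK}\,\Psi_{r,1}=(Az+c)_r+O(n^4/K)+O^*(s).$$

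Choose $C_1$ so that the first error is at most $\eta_0/4$. Then choose $C_2$ so that the second error and $12\iota/(sK)$ are each at most $\eta_0/4$. Now (13) implies (6). This proves the theorem for finite supports, with $C=10C_2$. The argument never assumed that the given equilibrium avoids overbidding.

**Step 7: pass to densities.** Replace each atom $v$ by the uniform distribution on $[v,v+\varepsilon]$, keeping its mass. An ex ante $\varepsilon$-equilibrium of this auction induces a mixed profile of the original auction with the same bid distributions. Regrets change by at most $\varepsilon$. The induced profile is therefore an ex ante $2\varepsilon$-equilibrium, and Steps 3–6 apply to it. ∎
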